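# On the Theorem of Bueno, Martínez-Legaz and Svaiter about Closures of Monotone Operators

Claude

*Autonomous unpublished manuscript*

Bueno, Martínez-Legaz and Svaiter compared two closures of a monotone operator on a real locally convex space: the representable closure, taken in the product of the given topology and the weak-$*$ topology, and the monotone polar closure. They showed that if these closures differ, then the monotone polar of the operator is affine, maximal monotone and non-enlargeable, and some point is monotonically related to the operator with a uniform positive margin. We give a short and elementary proof of this theorem. After one application of the Hahn–Banach theorem, an inversion in a level set of the duality product yields the margin, and a single chain of inclusions yields the structure of the polar.

2020 Mathematics Subject Classification: 46A03, 47H05, 47N10

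## 1. Introduction

By a theorem of Fitzpatrick [4], a maximal monotone operator on a locally convex space is the set where some lower semi-continuous convex function touches the duality product from above. Martínez-Legaz and Svaiter [7] studied the class of all operators with this property, which they called representable. Every monotone operator has a least extension in this class, its *representable closure*. This extension is contained in the *monotone polar closure*, which consists of the points common to all maximal monotone extensions. The two closures agree in finite dimension [7], but not in general, as Simons showed [8].

Bueno, Martínez-Legaz and Svaiter [1, Theorem 2.2] proved that the closures can differ only for very special operators. Theirs is the only proof known to us. It describes the representable closure through the conjugate of the Fitzpatrick function and distinguishes three cases, according to the sign of the Fitzpatrick function at the origin. The borderline case requires an approximation argument with several successive choices. The proof ends by invoking the theorem that a convex maximal monotone operator is affine [6].

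The purpose of this note is to prove the same theorem directly. The case analysis and the approximation argument are replaced by one explicit point, obtained by inversion, and one identity, used twice. Linearity and maximality then come together from one chain of inclusions. The proof quotes no result on monotone operators. The ideas that it shares with earlier work are identified in Remark 4.4.

## 2. The two closures of a monotone operator

Throughout, $(X,\tau)$ is a real Hausdorff locally convex space with dual $X^*$, and $Z:=X\times X^*$ carries the topology $\tau\times w^*$. Operators $A:X\rightrightarrows X^*$ are identified with subsets of $Z$. For $z=(x,x^*)$ and $w=(y,y^*)$ put
$$\pi(z):=\langle x,x^*\rangle,\qquad z\cdot w:=\langle x,y^*\rangle+\langle y,x^*\rangle .$$

An operator $A$ is *monotone* if $\pi(a-b)\ge0$ for all $a,b\in A$. A monotone operator is *maximal monotone* if it has no proper monotone extension, and *pre-maximal monotone* if it has exactly one maximal monotone extension. An operator is *affine linear* if it is an affine subspace of $Z$. A maximal monotone operator $M$ is *non-enlargeable* if it coincides with each of its enlargements [2]
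$$M^\eta:=\{z\in Z\mid \pi(z-m)\ge-\eta,\ \forall m\in M\},\qquad \eta\ge0 .$$

The *Fitzpatrick function* of $A$ is $\varphi_A(z):=\pi(z)-\inf_{a\in A}\pi(z-a)$. Only its effective domain will play a role:
$$\operatorname{ed}(\varphi_A)=\Big\{z\in Z\ \Big|\ \inf_{a\in A}\pi(z-a)>-\infty\Big\}.\tag{1}$$

**Definition 2.1.** An operator $R$ is *representable* if $R=\{z\in Z\mid h(z)=\pi(z)\}$ for some proper, convex and lower semi-continuous function $h\ge\pi$ on $Z$. The *representable closure* $\operatorname{cl}_R(A)$ of a monotone operator $A$ is the intersection of the representable operators that contain $A$.

The *monotone polar* of $A\subset Z$ is
$$A^\mu:=\{z\in Z\mid \pi(z-a)\ge0,\ \forall a\in A\},\tag{2}$$
and its *monotone polar closure* is $A^{\mu\mu}:=(A^\mu)^\mu$.

We shall prove the following form of [1, Theorem 2.2]. It includes two facts which in [1] appear within the proof: the equality $A^\mu=\operatorname{ed}(\varphi_A)$, and the freedom in the choice of $p$.

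**Theorem 2.2.** *Let $A:X\rightrightarrows X^*$ be monotone with $\operatorname{cl}_R(A)\subsetneq A^{\mu\mu}$, and let $p=(x_0,x_0^*)$ be any point of $A^{\mu\mu}\setminus\operatorname{cl}_R(A)$. Then:*

1. *$A^\mu=\operatorname{ed}(\varphi_A)$, and this operator is affine linear, maximal monotone and non-enlargeable;*
2. *$p\in\operatorname{ed}(\varphi_A)$, and for some $\varepsilon>0$,*
$$\langle x-x_0,x^*-x_0^*\rangle\ge\varepsilon,\qquad\forall (x,x^*)\in A;$$
3. *$A$ is pre-maximal monotone.*

We recall the main consequence drawn in [1].

**Corollary 2.3** ([1, Corollary 2.3]). *A monotone operator $A$ with non-monotone convex hull satisfies $\operatorname{cl}_R(A)=A^{\mu\mu}$.*

**Proof.** The inclusion $\operatorname{cl}_R(A)\subset A^{\mu\mu}$ holds for every monotone $A$ [1, Section 2]. If it were strict, $A^\mu$ would be a convex monotone set containing $A$, and the convex hull of $A$ would be monotone. □

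## 3. Elementary properties of the duality product and the polar

The function $\pi$ is a quadratic form. Expanding both sides, one finds that for $z,w\in Z$ and $t\in\mathbb R$,
$$\pi(w-z)=\pi(w)-w\cdot z+\pi(z),\tag{3}$$
$$\pi\big((1-t)w+tz\big)=(1-t)\pi(w)+t\pi(z)-t(1-t)\pi(w-z).\tag{4}$$

By (2), taking polars reverses inclusions, and every monotone extension of $A$ lies in $A^\mu$. In particular, a set equal to its own polar is maximal monotone. If $A$ is monotone, then
$$A\subset A^\mu\subset\operatorname{ed}(\varphi_A).\tag{5}$$
Membership in the monotone polar closure will be used only in the form
$$0\in A^{\mu\mu}\iff \pi\ge0\ \text{ on } A^\mu.\tag{6}$$

From functional analysis we need two textbook facts.

- **(a)** A proper lower semi-continuous convex function on a locally convex space is the pointwise supremum of its continuous affine minorants. This is a consequence of the Hahn–Banach theorem [3, Chapter I, Proposition 3.1].
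- **(b)** Every continuous linear functional on $Z$ has the form $z\mapsto w\cdot z$ for some $w\in Z$ (see, e.g., [9, Section 2]).

## 4. Three lemmas and the proof of Theorem 2.2

The first lemma is the only one that involves the topology. If $\pi$ is pictured as a squared length, it says that a point outside $\operatorname{cl}_R(A)$ is strictly separated from $A$ by a sphere.

**Lemma 4.1.** *Let $A$ be monotone and $p\notin\operatorname{cl}_R(A)$. Then there are $w\in Z$ and $\delta>0$ such that*
$$\pi(w-a)\ge\pi(w-p)+2\delta,\qquad\forall a\in A.\tag{7}$$

**Proof.** By Definition 2.1, there is a proper lower semi-continuous convex function $h$ with $h=\pi$ on $A$ and $h(p)>\pi(p)$. By (a) and (b), $h$ has a minorant $\ell(z)=w\cdot z+c$ with $2\delta:=\ell(p)-\pi(p)>0$. Thus $\pi-\ell$ is non-negative on $A$ and equals $-2\delta$ at $p$. By (3), $\pi-\ell$ differs from $z\mapsto\pi(w-z)$ by a constant, which gives (7). □

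The main step is to invert the points of $A$ in such a sphere. Their images turn out to lie in $A^\mu$.

**Lemma 4.2.** *Let $A$ be monotone with $0\in A^{\mu\mu}$. If (7) holds with $p=0$ for some $w\in Z$ and $\delta>0$, then there is $\varepsilon>0$ such that $\pi\ge\varepsilon$ on $A$.*

**Proof.** By (3), the hypothesis reads $\pi(a)\ge w\cdot a+2\delta$ for $a\in A$. Since $\pi\geq0$ on $A$ by (5) and (6), it remains true when $(w,\delta)$ is replaced by $(sw,s\delta)$ with $0<s\le1$. For small $s$ we have $s^2\pi(w)+s\delta>0$, so we may assume that
$$\rho:=\pi(w)+\delta>0 .$$
Now (7) says that $\pi(w-a)-\rho\ge\delta$ for all $a\in A$.

Fix $a\in A$ and define
$$t:=\frac{\rho}{\pi(w-a)}\in(0,1),\qquad u:=w+t(a-w).$$
For any $b\in Z$, identity (4) applied to $w-b$ and $a-b$ gives
$$\pi(u-b)=(1-t)\big(\pi(w-b)-\rho\big)+t\,\pi(a-b).\tag{8}$$
For $b\in A$ both terms on the right are non-negative. Hence $u\in A^\mu$, and $\pi(u)\ge0$ by (6). For $b=0$, (8) therefore gives $0\le-(1-t)\delta+t\pi(a)$, so that
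$$\pi(a)\ \ge\ \frac{1-t}{t}\,\delta\ =\ \frac{\pi(w-a)-\rho}{\rho}\,\delta\ \ge\ \frac{\delta^2}{\rho}.$$
Take $\varepsilon:=\delta^2/\rho$. □

**Lemma 4.3.** *Let $A$ be monotone with $0\in A^{\mu\mu}$. If $\pi\ge\varepsilon$ on $A$ for some $\varepsilon>0$, then $A^\mu=\operatorname{ed}(\varphi_A)$, and this set is a linear subspace and is maximal monotone.*

**Proof.** The set
$$K:=\{z\in Z\mid \exists\lambda>0:\ z\cdot a\le\lambda\pi(a),\ \forall a\in A\}$$
contains $0$ and is closed under sums and positive multiples. It also contains $\operatorname{ed}(\varphi_A)$, and hence $A$. Indeed, if $z\in\operatorname{ed}(\varphi_A)$, then by (1) and (3) there is $c\ge0$ with $z\cdot a\le\pi(a)+c$ for all $a\in A$, and we can take $\lambda=1+c/\varepsilon$.

Let $z\in K$, with constant $\lambda$. If $t\in(0,1/\lambda)$ is small enough, then
$$\pi(tz-a)\ \ge\ t^2\pi(z)+(1-t\lambda)\varepsilon\ \ge\ 0,\qquad\forall a\in A.$$
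So $tz\in A^\mu$, and $\pi(z)\ge0$ by (6).

It follows that $\pi(-z-z')=\pi(z+z')\ge0$ for all $z,z'\in K$. This is the first inclusion in
$$-K\ \subset\ K^\mu\ \subset\ A^\mu\ \subset\ \operatorname{ed}(\varphi_A)\ \subset\ K,\tag{9}$$
and the second one comes from $A\subset K$. But $-K\subset K$ implies $-K=K$, so the five sets in (9) are equal. Since $K=-K$, this set is a linear subspace. Since $K=K^\mu$, it is maximal monotone. □

**Proof of Theorem 2.2.** Lemma 4.1 provides $w$ and $\delta$ satisfying (7). Monotonicity and the formulas (1), (2) and (7) involve only differences of points, so after translating $A$, $w$ and $p$ by $-p$ we may assume that $p=0$.

Lemma 4.2 gives the inequality in item 2. By Lemma 4.3, $M:=A^\mu=\operatorname{ed}(\varphi_A)$ is maximal monotone and is a linear subspace. In particular, it contains $p$. Since $A\subset M$, we have
$$M\subset M^\eta\subset\operatorname{ed}(\varphi_A)=M,\qquad\forall\eta\ge0,$$
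so $M$ is non-enlargeable. Finally, every maximal monotone extension of $A$ lies in the monotone set $A^\mu$, and therefore equals it. □

**Remark 4.4.** The order of the argument, first the margin $\varepsilon$ and then the structure of $A^\mu$, is that of [1]. Lemma 4.1 is the standard separation step, which is carried out there by conjugation.

The proof of [1, Lemma 4.2] also uses a point on a segment between a separating point and a point of $A$. There the point of $A$ must nearly minimize $\pi$, the parameter must be small, and a further perturbation is needed to reach $A^\mu$. The choice $t=\rho/\pi(w-a)$ works for every $a\in A$ and reaches $A^\mu$ at once. It is the classical formula for inversion in a sphere, and we know of no earlier use of it in this problem.

In Lemma 4.3, the passage to small multiples comes from [1, Proposition 4.1], which goes back to [7]. The change of sign comes from [1, Lemma 4.4]. Applying it to the cone $K$, instead of $\operatorname{ed}(\varphi_A)$, gives linearity along with maximality. A related argument with cones and symmetry shows in [5, Theorem 14] that convex maximal monotone sets are affine. The conclusion that $A^\mu=\operatorname{ed}(\varphi_A)$ is affine also appears in [9, Proposition 9] and [5, Lemma 20], under the assumptions that $A$ is pre-maximal monotone and that $\varphi_A<\pi$ at some point.

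## 5. On the Hausdorff assumption

The proof of Theorem 2.2 applies unchanged to a locally convex space $X$ that is not Hausdorff, because (a) and (b) remain true.

For (a), a lower semi-continuous function is constant on the cosets of the closure of $\{0\}$. A proper lower semi-continuous convex function therefore descends to a function of the same kind on the Hausdorff quotient, and its continuous affine minorants can be pulled back.

For (b), a $w^*$-continuous linear functional on $X^*$ vanishes on the common kernel of finitely many evaluations. It is thus a linear combination of them, that is, the evaluation at some point of $X$. This point need not be unique, but uniqueness was not used.

This proves the extension of the theorem stated in [1, Section 5].
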